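# Coalition Structure Generation over Minor–Free Graphs and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the nodes of a graph can be divided into coalitions of maximum total value, when the valuation is *independent of disconnected members*. Voice, Polukarov and Jennings solved this problem in $O(w^{w+O(1)}n)$ steps, for $n$ nodes and a given tree decomposition of width $w$. We replace the base $w$ by any known bound on the chromatic numbers of the graph's minors. This contains their theorem, and is single-exponential whenever a fixed minor is excluded.

Our main result goes below the base 4 that colouring gives for planar graphs. Let $\varphi$ be the golden ratio. Suppose that deleting a fixed number $a$ of nodes leaves no $K_5$ minor, and that cliques have integer values of magnitude at most $W$. Then a randomised algorithm finds an optimal coalition structure in time $(a+\varphi^2)^w(nW)^{O(1)}$. For planar graphs, the base is $\varphi^2=2.618\ldots$

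Assuming the primal pathwidth strong exponential time hypothesis, the base $a+\varphi^2$ is optimal for every $a$, even for sums of edge weights $\pm1$. Under the same hypothesis, unrestricted graphs admit no $w^{(1-\varepsilon)w}n^{O(1)}$ algorithm.

## 1. Introduction

In *coalition structure generation*, every subset of a set of agents has a value, and we look for a partition of the agents whose parts have the largest total value. The problem models the formation of teams, purchasing groups and sensor clusters. When agents interact along the links of a network, it is natural to require that two non-adjacent agents have no influence on each other's marginal contributions. Voice, Polukarov and Jennings (2012) introduced this condition, which covers correlation clustering among other objectives. Their main theorem solves the resulting problem in $O(w^{w+O(1)}n)$ steps on a tree decomposition of width $w$. They deduced $n^{O(\sqrt n)}$ bounds for planar and minor–free graphs, and asked for these to be tightened.

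However, their algorithm examines every partition of every bag, whatever the graph. For planar correlation clustering it is known that four labels suffice (Yarkony, Ihler, & Fowlkes, 2012), which leads to $4^w$ possibilities per bag. Counting non-crossing partitions gives the same growth rate. One might therefore expect 4 to be the right base for planar graphs.

We show that, for polynomially bounded integer values and randomised algorithms, the base can be lowered to $\varphi^2=(3+\sqrt5)/2$. We also show that a further improvement would speed up satisfiability on formulas of small pathwidth. The idea is that an algorithm which *counts* colourings does not need the number of colours to be an integer. It needs only that the relevant chromatic polynomials do not vanish, and that their weighted sum can be computed locally. On planar graphs, both conditions hold at $\varphi^2$.

Section 2 gives the model and states the results. Section 3 treats general graphs, and Section 4 presents the golden ratio algorithm. Section 5 derives bounds in terms of $n$, and Section 6 proves the conditional lower bounds. Section 7 discusses earlier work and the origins of our tools, and Section 8 concludes. Technical lemmas are proved in the appendix.

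## 2. Coalition Structure Generation over Graphs

We first fix notation, and then state the problem and our results.

### 2.1 Graph–Theoretic Definitions and Notation

Graphs are finite and simple unless stated otherwise. A *minor* is obtained by deleting nodes and edges and contracting edges. A *triangulation* is a graph drawn on the sphere with every face bounded by a triangle. We identify a face with its three nodes when convenient. The *chromatic polynomial* $P(J,q)$ counts the proper $q$-colourings of a graph $J$ when $q$ is a positive integer. Throughout, $\varphi=(1+\sqrt5)/2$.

A *tree decomposition* of $G=(N,E)$ is a tree $T$ whose vertices are *bags* $X_i\subseteq N$. Every edge lies in a bag, and the bags containing any given node form a non-empty subtree. The *width* is the largest bag size minus one. If $T$ is a path, we speak of a *path decomposition*. As usual, we assume that there are at most $n=|N|$ bags and that the width $w$ is at least 1.

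We use three standard facts. Every clique lies in a bag. A decomposition passes to any explicitly given minor with no increase in width. Finally, every cycle of length at least four has two non-consecutive nodes in a common bag.

### 2.2 Model

**Definition 1** *A function $v:\mathcal P(N)\to\mathbb R$ with $v(\emptyset)=0$ is* independent of disconnected members *(IDM) if*
$$v(C\cup\{x\})-v(C)=v(C\cup\{x,y\})-v(C\cup\{y\})$$
*whenever $x,y\notin C$ are distinct and non-adjacent.*

A *coalition structure* is a partition, and its parts are *coalitions*.

**Definition 2** *The* graph coalition structure generation *(GCSG) problem asks, given $G$ and an IDM function $v$, for a coalition structure $\mathcal C$ over $N$ maximising $v(\mathcal C)=\sum_{C\in\mathcal C}v(C)$.*

An *edge sum* valuation gives a coalition the total weight of the edges inside it. With weights $\pm1$, the problem is correlation clustering on a signed graph.

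Splitting coalitions into their connected components preserves the value (see Lemma 1). Thus any output can be made connected, and the components of $G$ can be treated separately. A call to $v$ counts as one step. For real valuations, so does an addition or a comparison.

The *trace* $\mathcal C(X)$ consists of the non-empty sets $C\cap X$ with $C\in\mathcal C$. Structures over $X$ and $Y$ with equal traces on $X\cap Y$ can be *glued*: merging the coalitions that intersect gives a structure over $X\cup Y$ with both as traces (Voice et al., 2012, Lemma 3).

### 2.3 Main Results

The first result applies to all graphs and all real IDM valuations.

**Theorem 1** *Given a tree decomposition of $G$ of width $w$, and an integer $k$ such that every minor of $G$ is $k$-colourable, the GCSG problem can be solved deterministically in $O(k^w w^{O(1)}n)$ steps.*

The choice $k=w+1$ is always valid, and recovers the main theorem of Voice et al. (2012). For $K_5$ minor–free graphs we may take $k=4$ (Wagner, 1937; Appel & Haken, 1977). For $K_h$ minor–free graphs we may take $k=O(h\log h)$ (Mader, 1968), and a recent preprint gives $k=30(h-1)$ (Oum, Postle, & Wood, 2026).

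Our main theorem improves on what colouring can give.

**Theorem 2** *Fix $a\ge0$. Suppose that deleting at most $a$ nodes from $G$ leaves no $K_5$ minor, and that $v(K)$ is an integer with $|v(K)|\le W$ for every clique $K$, where $W\ge1$. Given a tree decomposition of width $w$, a randomised algorithm solves the GCSG problem in time*
$$(a+\varphi^2)^w\,(nW)^{O(1)},$$
*with error probability at most $2^{-n}$.*

Theorem 2 pays for its smaller base with randomisation and a polynomial dependence on $n$ and $W$. For arbitrary real values, Theorem 1 is the best bound we prove. The two theorems have the following consequences.

**Corollary 1** *For fixed $h$, the GCSG problem over $K_h$ minor–free graphs can be solved in $2^{O(\sqrt n)}$ steps.*

**Corollary 2** *Over planar graphs, the GCSG problem can be solved in $O(2^{6.37\sqrt n})$ steps. For valuations as in Theorem 2, it can be solved in randomised time $O(2^{4.42\sqrt n}W^{O(1)})$.*

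For the lower bounds, recall that the *primal graph* of a formula joins two variables when they share a clause. The *primal pathwidth strong exponential time hypothesis*, or pw-SETH (Lampis, 2025), concerns 3-SAT formulas $\Phi$ given with a path decomposition of the primal graph of width $p$. It states that for no $\delta>0$ can they be solved in time $(2-\delta)^p|\Phi|^{O(1)}$. We take it to include randomised algorithms.

**Theorem 3** *Assume pw-SETH, and let $0<\varepsilon<1$. Consider edge sum GCSG problems with weights $\pm1$, given with a path decomposition of width $w$.*

*(i) For each fixed $a\ge0$, there is no $(a+\varphi^2-\varepsilon)^w n^{O(1)}$ time algorithm for graphs that become planar after deleting $a$ nodes.*

*(ii) There is no $w^{(1-\varepsilon)w}n^{O(1)}$ time algorithm for general graphs.*

Under this hypothesis, then, the base in Theorem 2 is exact, and the best base for $K_h$ minor–free graphs is $\Theta(h)$. Part (ii) shows that some restriction on the graph is needed to reduce the exponent $w\log w$ by a constant factor.

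## 3. General Graphs

We begin by describing IDM valuations in terms of cliques. Put
$$d(K)=\sum_{K'\subseteq K}(-1)^{|K\setminus K'|}v(K').$$

**Lemma 1** *If $v$ is IDM, then $v(C)$ is the sum of $d(K)$ over the non-empty cliques $K\subseteq C$. In particular, $v(\mathcal C)$ depends only on which edges lie inside coalitions.*

**Lemma 2** *If every minor of $G$ is $k$-colourable, some optimal structure has at most $k$ coalitions.*

**Proof :** Split the coalitions of an optimal structure into connected components, and contract each component. Colour the resulting minor with $k$ colours, and merge the components of each colour. The set of edges inside coalitions is unchanged, so Lemma 1 applies. □

Root the tree decomposition. Let $Z_i$ be the intersection of $X_i$ with its parent bag, with $Z_i=\emptyset$ at the root. For a structure $\mathcal E$ over $X_i$, put
$$u_i(\mathcal E)=\sum_{C\in\mathcal E}\big(v(C)-v(C\cap Z_i)\big).$$

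---

**Algorithm 1** Coalition structure generation with $k$ coalitions per bag.

1. Visit the bags from the leaves upwards. At $X_i$, start a table $v_i$ with default entry $-\infty$.
2. For each structure $\mathcal E$ over $X_i$ with at most $k$ coalitions, compute $u_i(\mathcal E)+\sum_j v_j(\mathcal E(Z_j))$, summing over the children $X_j$. If this exceeds $v_i(\mathcal E(Z_i))$, store it there and record $\mathcal E$.
3. Follow the recorded structures down from the root, and glue them.

---

**Proof of Theorem 1 :** The bags containing a non-empty clique $K$ form a subtree, so exactly one $i$ has $K\subseteq X_i$ and $K\not\subseteq Z_i$. Lemma 1 therefore gives $v(\mathcal C)=\sum_i u_i(\mathcal C(X_i))$.

Consider families $(\mathcal E_i)$ of structures over the bags, each with at most $k$ coalitions, that agree on the intersections of adjacent bags. By induction from the leaves, the algorithm maximises $\sum_i u_i(\mathcal E_i)$ over these families. Every family glues to a structure of that value. By Lemma 2, some optimal structure has such a family as its traces. Hence the output is optimal.

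We may assume $k\le w+1$. A structure over a bag is encoded by numbering its coalitions in order of first appearance. The first node always receives number 1, so there are at most $k^w$ encodings. Each costs $w^{O(1)}$ steps for the bag and for each child. Summing over the tree gives the bound. □

## 4. Tree Decompositions and the Golden Ratio

We now prove Theorem 2. Let $A$ be a set of at most $a$ nodes such that $G-A$ has no $K_5$ minor. It can be found in polynomial time by testing every candidate (Kézdy & McGuinness, 1992). We try each of the constantly many structures over $A$, so fix one, $\mathcal A=\{A_1,\ldots,A_j\}$.

For $X$ disjoint from $A$, an *extension* to $X$ is a structure over $X\cup A$ with trace $\mathcal A$ on $A$. We write it as a pair $(\lambda,\pi)$. A node $x$ with *label* $\lambda(x)=i\ge1$ is *tied*, and belongs to the coalition containing $A_i$. A node with label 0 is *free*, and $\pi$ is a partition of the free nodes. When $a=0$, all nodes are free.

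### 4.1 Triangulations

Let $H$ be a triangulation with at least four and at most $n$ nodes, given with a tree decomposition of width at most $w$. We need three lemmas. The first goes back to Tutte (1970).

**Lemma 3** *For every graph $J$, $P(J,\varphi^2)\ne0$.*

The second lemma counts connected components by local weights. It adapts the height representation of the Potts model (Pasquier, 1987) to our setting.

Call the nodes and edges of $H$ its *sites*. A *state* $(\lambda,\eta)$ gives each node a label and each site a *height* in $\{0,1\}$. For every node $x$ and incident edge $e$, we require
$$\eta(x)\eta(e)=0\ \text{ if $x$ is free},\qquad \eta(x)=\eta(e)\ \text{ if $x$ is tied}.$$
States of subgraphs are defined in the same way. Put $\psi(0)=\varphi$ and $\psi(1)=1$. The *weight* of a site $s$ is $\omega(s)=\varphi\,\psi(\eta(s))$ if $s$ is a free node, and $\omega(s)=\psi(\eta(s))$ otherwise.

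Given $\lambda$, a *pattern* $\sigma$ chooses, for every face $f$, a partition $\sigma_f$ of the free nodes of $f$. Let $\kappa(\sigma)$ be the number of classes of the equivalence relation on free nodes that these partitions generate. We complete $\sigma_f$ to a partition $\bar\sigma_f$ of the six sites of $f=xyz$. Tied nodes become singletons, and the edges are grouped as follows.

| Blocks of nodes | Blocks of edges |
|---|---|
| $\{x\},\{y\},\{z\}$ | $\{xy,yz,zx\}$ |
| $\{x,y\},\{z\}$ | $\{xy\},\{yz,zx\}$ |
| $\{x,y,z\}$ | $\{xy\},\{yz\},\{zx\}$ |

If $\eta$ is constant on each block $B$ of $\bar\sigma_f$, then the sites of $B$ have a common weight $\omega(B)$, and we set
$$\theta_f(\sigma_f,\eta)=\prod_{B\in\bar\sigma_f}\omega(B)^{1-|B|}.$$
Otherwise we set $\theta_f(\sigma_f,\eta)=0$.

**Lemma 4** *For every $\lambda$ and every pattern $\sigma$,*
$$\sum_\eta\ \prod_s\omega(s)\prod_f\theta_f(\sigma_f,\eta)=(1+\varphi^2)\,\varphi^{2\kappa(\sigma)},$$
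*where the sum is over all $\eta$ for which $(\lambda,\eta)$ is a state.*

The third lemma lets us work with an arbitrary tree decomposition, which need not respect the drawing. Let $\Delta$ be a closed disc bounded by a cycle $\Gamma$ of $H$. A *crossing path* is a path in $\Delta$ that joins two distinct nodes of $\Gamma$, and has no other node and no edge on $\Gamma$.

**Lemma 5** *If $\Delta$ has more than one face and the nodes of $\Gamma$ lie in a bag, then some bag contains all nodes of $\Gamma$ and of a crossing path.*

Now suppose that each face $f$ has a *score* $u_f$, which maps extensions to $f$ into $\{-U,\ldots,U\}\cup\{-\infty\}$, where $U\ge1$. We seek an extension to the nodes of $H$ with the largest total score, and we assume that this maximum is finite.

Splitting the blocks of $\pi$ into connected components changes no trace on a face. So we restrict attention to *connected* extensions, in which every block of $\pi$ is connected in $H$. Write $H_\lambda/\pi$ for the graph obtained by deleting the tied nodes and contracting these blocks.

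For each face $f$ and extension $\tau$ to $f$, take a number $r_{f,\tau}$ and put $g_f(\tau)=r_{f,\tau}\,t^{u_f(\tau)}$. Here $t$ is an indeterminate, and $t^{-\infty}=0$. Define
$$F(t)=\sum_{(\lambda,\pi)\text{ connected}}P(H_\lambda/\pi,\varphi^2)\prod_f g_f\big(\lambda|_f,\pi(f)\big).\tag{1}$$

---

**Algorithm 2** Maximising face scores, with an integer parameter $L\ge2$.

1. Choose the $r_{f,\tau}$ independently and uniformly from $\{1,\ldots,L\}$.
2. Compute $F(t)$. If it is zero, report failure. Otherwise let $t^m$ be its highest power.
3. For each face $f$ in turn, set all but one of the values of $g_f$ to zero, choosing the survivor so that the coefficient of $t^m$ stays non-zero.
4. Output the connected extension whose traces are the survivors.

---

**Lemma 6** *Algorithm 2 can be implemented in time $(j+\varphi^2)^w(nU\log L)^{O(1)}$. Any extension it outputs has finite score, and it outputs an optimal one with probability at least $1-2n/L$.*

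**Proof :** *Correctness.* A connected extension is determined by its traces on the faces, since these give the labels and the edges inside blocks. Different terms of (1) therefore involve different monomials in the $r_{f,\tau}$.

Let $m^*$ be the optimal score. By Lemma 3, the coefficient of $t^{m^*}$ is a non-zero polynomial in the $r_{f,\tau}$. Its degree is the number of faces, which is less than $2n$. By the Schwartz–Zippel lemma, it vanishes with probability at most $2n/L$. No higher power of $t$ occurs.

As $F$ is linear in each $g_f$, step 3 always has a valid choice, and we find it by recomputing $F$ for each candidate. At the end, exactly one term of (1) remains, and its score is $m$. It thus suffices to compute $F$ within the stated time.

*A local formula.* Fix $\lambda$ and omit it from the arguments of $g_f$. Define $\hat g_f$ by Möbius inversion, so that $g_f(\rho)$ is the sum of $\hat g_f(\sigma_f)$ over all partitions $\sigma_f$ refining $\rho$. We claim that
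$$\sum_{\pi\text{ connected}}P(H_\lambda/\pi,q)\prod_f g_f(\pi(f))=\sum_\sigma q^{\kappa(\sigma)}\prod_f\hat g_f(\sigma_f).\tag{2}$$

Let $q$ be a positive integer. Sum $\prod_f g_f(c_f)$ over all maps $c$ from the free nodes to $q$ colours, where $c_f$ partitions the free nodes of $f$ by colour. Exactly $P(H_\lambda/\pi,q)$ maps have $\pi$ as their partition into monochromatic components. For these maps $c_f=\pi(f)$, because $f$ is a clique. This gives the left side of (2).

Alternatively, expand each $g_f(c_f)$ in terms of $\hat g_f$. A pattern $\sigma$ then occurs once for each of the $q^{\kappa(\sigma)}$ maps that are constant on its blocks. This gives the right side. Both sides are polynomials in $q$, so (2) holds for all $q$.

Put $q=\varphi^2$, apply Lemma 4, and sum over $\lambda$. We obtain
$$(1+\varphi^2)F(t)=\sum_{(\lambda,\eta)}\ \prod_s\omega(s)\prod_f\Big(\sum_{\sigma_f}\hat g_f(\lambda|_f,\sigma_f)\,\theta_f(\sigma_f,\eta)\Big).\tag{3}$$
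Absorb each $\omega(s)$ into the factor of one face containing $s$. Then (3) is a sum, over all states, of a product of face factors. Each factor depends only on the state of its own triangle.

*Evaluation.* Let $\Delta$ be a disc whose boundary $\Gamma$ lies in a bag. Its *table* has one entry for each state of $\Gamma$. The entry sums the product of the face factors in $\Delta$ over all states of the subgraph in $\Delta$ that extend the given one. For a single face, the table is immediate.

Otherwise, Lemma 5 supplies a crossing path $Q$, which we find by searching each bag. It divides $\Delta$ into two discs that meet exactly in $Q$ and whose boundaries again lie in a bag. We compute their tables recursively. For each state of $\Gamma\cup Q$, we multiply the two corresponding entries and add the product to the appropriate entry for $\Delta$. Starting with the complement of one face, and multiplying by that face's factor at the end, we evaluate (3) using $O(n)$ tables.

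The graph $\Gamma\cup Q$ consists of three paths between two nodes, with at most $w-1$ inner nodes in total. Suppose the two edges at an inner node have heights $c$ and $c'$. The number of choices for that node's label and height is the $(c,c')$ entry of
$$jI+\begin{pmatrix}1&1\\1&0\end{pmatrix}^{2}.$$
This symmetric matrix has eigenvalues $j+\varphi^2$ and $j+\varphi^{-2}$. A path with $l$ inner nodes therefore has at most $2(j+\varphi^2)^l$ valid assignments to its edges and inner nodes. The two common ends contribute a constant factor, so $\Gamma\cup Q$ has $O((j+\varphi^2)^w)$ states. Backtracking along each path lists its assignments without dead ends, since free nodes and zero heights can always follow, once an edge after a tied node has copied its height.

Finally, $\varphi^{-1}=\varphi-1$, so all entries are Laurent polynomials in $t$ over $\mathbb Z[\varphi]$. Their exponents have magnitude at most $2nU$. Their coefficients have the form $x+y\varphi$, with integers $x,y$ of $O(n\log L)$ bits. Hence each operation can be done exactly in time $(nU\log L)^{O(1)}$. □

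### 4.2 Graphs with No $K_5$ Minor

The next lemma reduces the general case to triangulations.

**Lemma 7** *Let $G_0$ have no $K_5$ minor, and be given with a tree decomposition of width at most $w$. In polynomial time we can construct a tree of graphs, called pieces, such that:*

*(a) their node sets form a tree decomposition of $G_0$, and each piece contains all edges of $G_0$ between its nodes;*

*(b) the nodes shared by two adjacent pieces form a clique of size at most three in both;*

*(c) each piece has no $K_5$ minor and comes with a tree decomposition of width at most $w$;*

*(d) each piece has at most eight nodes, or is a triangulation in which every clique lies on a face.*

**Proof of Theorem 2 :** Cliques of $G$ have at most $a+4$ nodes. So all the numbers $d(K)$ can be computed in polynomial time, and $U=1+\sum_K|d(K)|$ is $(nW)^{O(1)}$.

Apply Lemma 7 to $G-A$, and root the tree of pieces. By Lemma 1, the objective has one term for each non-empty clique $K$, equal to $d(K)$ if $K$ lies inside a coalition and to 0 otherwise. Assign this term to a piece containing $K\setminus A$.

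Process the pieces from the leaves upwards. Let the piece $H$ share the clique $S$ with its parent, with $S=\emptyset$ at the root. For each of the constantly many extensions to $S$, find the best extension to $H$ that agrees with it. The objective here is the sum of the terms assigned to $H$ and the optimal values already computed for its children.

If $H$ has at most eight nodes, use exhaustive search. Otherwise, each summand depends only on the extension to a clique of $H$, so it can be added to the score of a face. Agreement on $S$ is imposed by scores $-\infty$ on a face containing $S$. Thus Lemma 6 applies, with $j\le a$.

If every call succeeds, gluing the recorded extensions from the root gives an optimal structure with trace $\mathcal A$, as in Theorem 1. We return the best result over all $\mathcal A$. There are polynomially many calls, so a suitable $L=2^n n^{O(1)}$ bounds the total error probability by $2^{-n}$. □

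## 5. Separator Theorems

Graphs with small separators have narrow tree decompositions, and so our bounds can be expressed in terms of $n$.

**Proof of Corollary 1 :** For fixed $h$, the separator theorem of Alon, Seymour and Thomas (1990) yields a decomposition of width $O(\sqrt n)$ in polynomial time (see Voice et al., 2012, Section 5). Apply Theorem 1 with a constant $k$. □

**Proof of Corollary 2 :** A planar graph has branchwidth at most $\sqrt{4.5n}$ (Fomin & Thilikos, 2006), and an optimal branch decomposition can be found in polynomial time (Seymour & Thomas, 1994). Converting it to a tree decomposition multiplies the width by at most $3/2$ (Robertson & Seymour, 1991). Hence we may take $w\le3.182\sqrt n$. Theorems 1 and 2 give the claims, since $2\cdot3.182<6.37$ and $3.182\log_2\varphi^2<4.42$. □

## 6. Lower Bounds

To prove Theorem 3, we express hard constraints on coalitions and then turn them into edge weights.

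A *naming* gives every node a positive integer, and nodes with the same name form a coalition. The *bit* $[xy]$ is 1 if $x$ and $y$ have the same name, and 0 otherwise. A *system* is a loopless multigraph in which some edges have prescribed bits, and some triangles have prescribed sets of permitted bit vectors. A *solution* is a naming that obeys these constraints. A system is *plane* if it is drawn without crossings and each constrained triangle bounds its own face.

**Lemma 8** *(a) The requirement that a Boolean circuit of size $s$ accepts the bits of given edges can be imposed by a system with $O(s)$ new nodes.*

*(b) Let $J$ be drawn without crossings in a disc, meeting the boundary only in nodes, and let $\mathcal R\subseteq\{0,1\}^{E(J)}$. There is a plane system in the disc, with the nodes of $J$ in their original positions, such that a naming of these nodes extends to a solution exactly when its bit vector lies in $\mathcal R$.*

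**Proof :** *Gates.* The possible bit vectors of a triangle are $000,100,010,001,111$. On three new nodes, permitting $\{000,100,010,111\}$ makes the third bit the AND of the first two. Permitting $\{100,010\}$ gives a NOT gate. Permitting $\{000,111\}$ gives a FORK, which copies one bit to two others.

*Wires.* To equate the bits of edges $x_1x_2$ and $x_7x_8$, add nodes $x_3,\ldots,x_6$ and the strip of six triangles $x_ix_{i+1}x_{i+2}$. In each triangle require $[x_ix_{i+1}]\ne[x_{i+1}x_{i+2}]$. The seven bits alternate, so the first equals the last.

Conversely, every naming of the four ends with equal bits extends to the wire. If both bits are 1, give $x_3,x_4$ one new name and $x_5,x_6$ another. If both are 0, give $x_3$ the name of $x_2$, give $x_6$ the name of $x_7$, and give $x_4,x_5$ one new name.

Joining gates by wires and prescribing the output bit proves (a). For (b), draw a circuit for $\mathcal R$ in the disc in general position, with one input wire leaving each edge of $J$. Wires can be drawn as thin strips, so only the crossings need attention.

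*A wire crossing a wire.* Insert a planar circuit that exchanges two bits (McColl, 1981). Read as a constraint, it equates opposite terminals and permits all values of the two bits.

*A wire crossing an edge of $J$.* Subdivide the edge into one segment for each crossing and one *kept* segment, from which its input wire leaves. Replace each crossing segment $xy$ by two triangles $xzz'$ and $yzz'$, with new nodes $z,z'$ on opposite sides of the segment. Require $[xz]\ne[xz']$ and $[yz]\ne[yz']$. On the side of $z$, lead the wire into a FORK whose outputs are wired to $xz$ and $yz$. On the other side, continue the wire from $xz'$ through a NOT gate.

The wire's bit passes through unchanged. If it is 1, then $x,z,y$ share a name, and if it is 0, then $x,z',y$ do. In both cases $x$ and $y$ have the same name. The kept segment therefore has the bit of the original edge, and every solution gives a vector in $\mathcal R$.

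Conversely, take a naming of $J$ with vector in $\mathcal R$. Give each subdivision node the name of the end on its side of the kept segment, and name the gates according to the circuit's computation. At each crossing, give the appropriate one of $z,z'$ the name of $x$, and give the other a new name. Then extend to the wires. □

**Lemma 9** *A system with a path decomposition of width $w$ can be converted in polynomial time into an edge sum instance with weights $\pm1$, a path decomposition of width at most $w+2$, and a threshold that is attained exactly when the system has a solution. If deleting a set $A$ that meets no constrained triangle leaves a plane system, then deleting $A$ from the instance leaves a planar graph.*

**Proof :** Write $[xyz]=[xy][yz]$. Every integer function of the five bit vectors of a triangle is an integer combination of $1,[xy],[yz],[xz],[xyz]$. So the number of satisfied constraints is a constant, plus an edge sum, plus terms $c[xyz]$.

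For each such term, add a node inside the triangle, adjacent to $x,y,z$. If $c>0$, give these edges weights $c,-c,-c$. The best choice of name for the new node contributes
$$c\,(1-[xy]-[xz]+[xyz]).$$
If $c<0$, give all three edges weight $|c|$. The best contribution is then
$$|c|\,(1+[xy]+[yz]+[xz]-[xyz]).$$
In either case, adjusting the weights of the triangle's sides leaves $c[xyz]$ plus a constant.

Next, replace each edge $xy$ of weight $c$ by $|c|$ paths of length two. Use weights $(1,1)$ if $c>0$ and $(1,-1)$ if $c<0$. At best, such a path contributes $1+[xy]$ or $1-[xy]$, respectively. The optimum is now a known constant plus the largest number of constraints that can be satisfied together.

Both steps preserve planarity outside $A$. Each raises the width by at most one, since every new node can be added to its own copy of a bag containing its neighbours. □

**Proof of Theorem 3 :** Let $\Phi$ have $m$ clauses and a path decomposition of width $p$. For each clause, choose a bag containing its variables. Number the clauses so that these bags $B_1,\ldots,B_m$ are in path order, and put $B_0=\emptyset$. Each variable occupies an interval of this sequence. We can therefore give each variable one of $p+1$ *slots*, so that variables in a common bag have different slots. Group the slots into $r=\lceil(p+1)/\beta\rceil$ rows of at most $\beta$ slots, with $\beta$ to be chosen.

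Draw an array of square *cells* with $r$ rows and $m$ columns. Each vertical side carries a set of nodes, called a *register*, which will store a word in $\{0,1\}^\beta$. Each horizontal side carries two nodes and stores their bit. Each cell has its own edge joining its top pair, and likewise its bottom pair. Cell $(i,j)$ is to impose three conditions:

1. Its left and right words agree in every slot of row $i$ held by a variable of $B_{j-1}\cap B_j$.
2. Its bottom bit is 1 exactly when its top bit is 1 or its right word satisfies a literal of clause $j$ whose slot is in row $i$.
3. Its top bit is 0 if $i=1$, and its bottom bit is 1 if $i=r$.

Condition 1 gives each variable a single value, and the other two say that every clause is satisfied. So all the conditions can be met exactly when $\Phi$ is satisfiable.

*Part (i).* Put $\mu=a+\varphi^2$. Add $a$ *anchors*, pairwise joined by edges with prescribed bit 0. Call a node *free* if it does not have the name of an anchor.

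A register consists of nodes $x_1,\ldots,x_b$, where $b$ is a constant and $x_1$ will be required to be free. Its *signature* records the following for each $l\ge2$. If $x_l$ is not free, it records the corresponding anchor. If $x_l$ is free, it records whether $x_l$ has the name of $x_1$, and whether it has the name of the preceding free node.

To count signatures, name the nodes in order, and distinguish whether or not the latest free node has the name of $x_1$. Each of the $a$ anchor names preserves the current case. In the first case, we may also use the name of $x_1$, or move to the second case with a new name. In the second case, we may return with the name of $x_1$, or stay by repeating the latest free name or taking a new one. Different choices give different signatures. The transition matrix
$$\begin{pmatrix}a+1&1\\1&a+2\end{pmatrix}$$
has eigenvector $(1,\varphi)^{\mathsf T}$ with eigenvalue $\mu$. Hence at least $\mu^{b-1}/\varphi\ge\mu^{b-2}$ signatures occur. Set $\beta=\lfloor(b-2)\log_2\mu\rfloor$, and fix a map from these signatures onto $\{0,1\}^\beta$. This defines the stored word.

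A cell reads each of its registers as follows. Give each $x_l$ one pendant neighbour for every anchor, joined to that anchor by an edge with prescribed bit 1. The pendant edges reveal which anchor, if any, shares the name of $x_l$. Draw a path $y_1\ldots y_b$ alongside the register, add the edges $x_ly_l$, and add the edges $y_1y_l$ for $l\ge3$ on the far side of the path.

Require that $x_1$ is free, that $[x_ly_l]=1$ when $x_l$ is free, and that $[y_{l-1}y_l]=1$ otherwise. This says precisely that $y_l$ has the name of the last free node among $x_1,\ldots,x_l$. The bits of the drawn edges now determine the signature.

Without the anchors, the graph in each cell is plane. The requirements just listed and conditions 1–3 form a relation on its edge bits, which we impose by Lemma 8(b). For fixed $a$ and $b$, only finitely many relations arise, so the cells have bounded size. The whole system is plane after deleting the anchors, and it has a solution exactly when $\Phi$ is satisfiable.

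Sweep the cells column by column, from top to bottom. The bag for a cell holds its nodes, the anchors, and one register from every other row. In the current column, this is the right register for rows above the cell and the left register for rows below it. The width is $rb+O(1)=pb/\beta+O(1)$.

Apply Lemma 9. An algorithm as in (i) would decide $\Phi$ in time $(\mu-\varepsilon)^{pb/\beta}|\Phi|^{O(1)}$. Since $b/\beta\to1/\log_2\mu$, we have $(\mu-\varepsilon)^{b/\beta}<2$ for large $b$. This contradicts pw-SETH.

*Part (ii).* We may assume that $p$ is large. Set $\beta=\lfloor\log_2(p/\log_2^2p)\rfloor$. Take $2^\beta$ anchors, indexed by words and again forced to have distinct names. A register is now a single node $x$.

Each adjacent cell keeps a word $z$ for this register, as the bits of $\beta$ disjoint new edges. For every anchor $\alpha$, the cell adds an edge $x\alpha$ and a circuit of size $O(\beta)$ requiring $[x\alpha]=1$ whenever $z$ is the index of $\alpha$. Two cells sharing $x$ must then hold the same word, and every word is possible. One more circuit of size $O(\beta)$ imposes conditions 1–3. We implement the circuits by Lemma 8(a).

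Use the same sweep, but introduce and discard the anchor circuits one at a time. After Lemma 9, the width satisfies
$$w\le r+2^\beta+O(\beta)=(1+o(1))\,p/\log_2p.$$
Hence $w^{(1-\varepsilon)w}\le2^{(1-\varepsilon+o(1))p}$, and an algorithm as in (ii) would contradict pw-SETH. □

## 7. Related Work

The relevant literature falls into two groups: algorithms for coalitions and clustering, and the sources of our techniques.

In the first group, the closest work is that of Voice et al. (2012), whose bound is the best we know for general IDM valuations. Algorithm 1 is their dynamic program restricted to few coalitions. Their hardness proof already encodes truth values by pairs of nodes, uses triangular components, and lets a signal cross a coalition. Lemma 8 builds on those ideas. An earlier version of their paper counts non-crossing partitions, but still obtains $n^{O(\sqrt n)}$ time (Voice et al., 2011).

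For planar correlation clustering, Yarkony et al. (2012) use four-colourability. Fox-Epstein, Levin and Meierfrankenfeld (2015) treat it as a labelling problem, with an exact algorithm on branch decompositions. The planar edge sum case of Theorem 1 should therefore be regarded as known, and Lemma 2 extends that observation. Bachrach, Kohli, Kolmogorov and Zadimoghaddam (2011) give approximations on minor–free graphs. We know of no earlier algorithm with the base of Theorem 2, even for planar graphs with weights $\pm1$.

In the second group, Lemma 1 is the Möbius inversion argument familiar from Markov random fields (Grimmett, 1973). Identity (2) is a form of the expansion of Fortuin and Kasteleyn (1972). The height model comes from Andrews, Baxter and Forrester (1984) and Pasquier (1987), and its equivalence with the planar Potts model is well known in physics. Bedini and Jacobsen (2010) compute Potts partition functions over tree decompositions. Our contribution is to combine the height model with Tutte's non-vanishing result to solve an optimisation problem, and to prove the resulting base conditionally optimal. Optimisation by randomised algebraic counting follows the example of Cut&Count (Cygan et al., 2011).

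Dynamic programming along closed curves is developed by Dorn, Penninkx, Bodlaender and Fomin (2010). Lemma 5 is close to the description of planar tree decompositions by Bouchitté, Mazoit and Todinca (2003). Lemma 7 combines ideas of Demaine et al. (2004) and of Biedl and Ruiz Velázquez (2013).

The array in Section 6 follows Lokshtanov, Marx and Saurabh (2018), and lower bounds with exponent of order $w\log w$ are known for related problems such as chromatic number (see Molter, 2026). Algorithms for 3-SAT that are subexponential in the number of variables were announced in 2026 (see Kundu et al., 2026). In pw-SETH the number of variables may far exceed the width, and to our knowledge the hypothesis remains open. Our upper bounds use no complexity assumption.

## 8. Conclusions

The cost of coalition structure generation on a tree decomposition depends strongly on the minors of the graph. Excluding a fixed minor replaces $w^w$ by a single exponential for all IDM valuations, and removes the logarithm from the exponent of the earlier $n^{O(\sqrt n)}$ bounds. For planar and $K_5$ minor–free graphs with polynomially bounded integer values, a randomised algorithm attains base $\varphi^2$, which is optimal under pw-SETH.

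Several questions remain. We do not know whether base $\varphi^2$ can be attained deterministically, or for arbitrary real values. The exact base for $K_h$ minor–free graphs is open for $h\ge6$, where Theorem 3 gives the conditional lower bound $h-5+\varphi^2$. Finally, we make no optimality claim for the bounds in Corollaries 1 and 2.

## Appendix A

**Proof of Lemma 1 :** Möbius inversion gives $v(C)=\sum_{K\subseteq C}d(K)$, and $d(\emptyset)=0$. Suppose $K$ contains non-adjacent nodes $x,y$. The terms defining $d(K)$ fall into groups
$$\pm\big(v(K'\cup\{x,y\})-v(K'\cup\{x\})-v(K'\cup\{y\})+v(K')\big),$$
with $K'\subseteq K\setminus\{x,y\}$. Each group is zero by Definition 1. For the last assertion, a clique lies inside a coalition exactly when all its edges lie inside coalitions. □

**Proof of Lemma 3 :** The chromatic polynomial is multiplicative over components, and equals 1 for the graph with no nodes. So let $J$ be connected, with $m\ge1$ nodes. We claim that $(-1)^{m-1}P(J,q)>0$ for $0<q<1$. For a tree, $P(J,q)=q(q-1)^{m-1}$. Otherwise, take an edge $e$ on a cycle and apply induction to $P(J,q)=P(J-e,q)-P(J/e,q)$.

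The numbers $\varphi^2$ and $\varphi^{-2}$ are the roots of $q^2-3q+1$, which is irreducible over $\mathbb Q$. An integer polynomial that vanishes at one therefore vanishes at the other. Since $0<\varphi^{-2}<1$, the lemma follows. □

**Proof of Lemma 4 :** First suppose that all nodes are free. Represent each edge site by the edge's midpoint, so that every face becomes a hexagon with sites as corners. Put a *mark* between each two consecutive sites.

In each hexagon, join the six marks by three disjoint chords, so that the four resulting cells contain the four blocks of $\bar\sigma_f$. In the first row of the table, the chords cut off $x,y,z$. In the third, they cut off $xy,yz,zx$. In the second, they are parallel and separate $\{xy\}$, $\{x,y\}$, $\{yz,zx\}$, $\{z\}$ in that order. In every case, the cell of a block $B$ borders exactly $|B|$ chords.

Each mark is an end of two chords, so the chords form some number $\ell$ of disjoint simple closed curves. These divide the sphere into regions whose adjacency graph is a tree with $\ell$ edges. The sites of a region form one class of the equivalence relation generated by the blocks. Thus $\kappa=\kappa(\sigma)$ regions contain node sites, and the others contain edge sites. Every curve separates regions of different kinds.

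A region $R$ is a sphere with $\deg R$ holes, so its Euler characteristic is $2-\deg R$. Suppose it contains $s$ sites and $b$ cells, and put $c=\sum_B|B|$, summing over the blocks of those cells. Its boundary has $c$ chords and $c$ marks. Its closure therefore has $s+c$ vertices, $2c$ edges (the chords and the segments from marks to sites) and $b$ cells. Hence
$$2-\deg R=s-c+b=s+\sum_B(1-|B|).$$

The non-zero terms of the sum in the lemma correspond to assignments of heights to regions in which no two adjacent regions both have height 1. By the last equation, such a term equals
$$\prod_R\omega(R)^{2-\deg R}=\varphi^{2\kappa-\ell}\prod_R\psi(\eta(R))^{2-\deg R}.\tag{4}$$
Here we used that the degrees of the $\kappa$ node regions add up to $\ell$.

For either height $y$, the sum of $\psi(y')$ over the heights $y'$ with $yy'=0$ is $\varphi\,\psi(y)$. Indeed, $\psi(0)+\psi(1)=\varphi\,\psi(0)$ and $\psi(0)=\varphi\,\psi(1)$. So summing the last product in (4) over the height of a leaf gives $\varphi$ times the corresponding product for the tree without that leaf. After $\ell$ such steps one region remains, and it contributes $\psi(0)^2+\psi(1)^2=1+\varphi^2$. The total is $(1+\varphi^2)\varphi^{2\kappa}$.

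For general $\lambda$, start by treating every tied node as a free node that is a singleton in each $\sigma_f$. Then tie these nodes one at a time. For such a node $x$, the table shows that consecutive edges at $x$ share a block. So in a non-zero term, all edges at $x$ have the same height $y$. The height of $x$ affects only the factor $\omega(x)$. While $x$ is free, summing over its height gives $\varphi^2\psi(y)$. Once it is tied, it contributes $\psi(y)$. Tying $x$ thus divides the left side by $\varphi^2$ and lowers $\kappa$ by one, which preserves the identity. □

**Proof of Lemma 5 :** Fix an edge $xy$ of $\Gamma$, and let $xyz$ be the face of $\Delta$ at that edge. Among the bags containing $\Gamma$, let $X$ be one nearest in $T$ to the bags containing $z$. Suppose that $X$ contains no crossing path.

We first show that $z\notin X$. If $z$ were on $\Gamma$, then $xz$ or $yz$ would be a crossing path, because $\Delta$ is not a single face. So $z$ is not on $\Gamma$, and $xzy$ is a crossing path, which cannot lie in $X$.

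Let $D$ be the component of $H-X$ containing $z$. It lies in the interior of $\Delta$. Consider the faces with a node in $D$, and let $Y$ be the set of edges lying on exactly one of them. As a sum of triangles modulo 2, $Y$ has even degree at every node. An edge of $Y$ has no end in $D$, since otherwise both its faces would count. Its ends are therefore neighbours of $D$, and belong to $X$.

Now $xy\in Y$, so $Y$ contains a cycle through $xy$. This cycle lies in $\Delta$ and meets $\Gamma$ in at least two nodes. If it differed from $\Gamma$, it would contain a crossing path within $X$. So it equals $\Gamma$, and every node of $\Gamma$ has a neighbour in $D$.

The bags meeting $D$ all lie in one component of $T-X$. Each node of $\Gamma$ occurs both in $X$ and in that component. Hence the neighbour of $X$ in that component contains $\Gamma$. It is nearer to the bags containing $z$, a contradiction. □

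**Proof of Lemma 7 :** We use the following form of Wagner's (1937) theorem (see Kézdy & McGuinness, 1992). A 3-connected non-planar graph with no $K_5$ minor is either the eight-node Wagner graph, or has three nodes whose removal leaves at least three components.

Start with the single piece $G_0$. To *split* a piece $H$ at a separator $S$ with $|S|\le3$, form one new piece for each component $D$ of $H-S$, by taking $H[D\cup S]$ and completing $S$ to a clique. Link the new pieces in a path. Reattach each former neighbour to a new piece containing the clique it shared with $H$. This preserves (a) and (b).

For a piece $H$ with more than eight nodes, apply the first rule that fits.

1. If $H$ is not 3-connected, split at a smallest separator $S$. Each new piece is a minor of $H$: when $|S|=2$, contracting another component into a node of $S$ supplies the required edge.
2. If $H$ is non-planar, split at three nodes whose removal leaves at least three components. Each component is adjacent to all three nodes. Contracting two other components into different nodes of $S$ supplies the triangle, so each new piece is again a minor.
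3. If a face of $H$ has at least four nodes, join two non-consecutive ones that share a bag. They were non-adjacent, since faces of 3-connected planar graphs are bounded by induced cycles. The piece remains planar and keeps its decomposition.
4. If $H$ has a separating triangle, split at it. The new pieces are subgraphs of $H$.

Every rule preserves (c) and can be applied in polynomial time. Every rule also reduces the number of non-adjacent pairs, summed over all pieces. Indeed, a split loses the pairs from different components and duplicates only pairs in the clique $S$. So the process ends within $n^2$ steps.

At the end, a piece with more than eight nodes is a triangulation in which every triangle bounds a face. It contains no $K_4$, since the four faces of a $K_4$ would cover the sphere. This proves (d). □
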